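# BILEVEL OPTIMIZATION WITH CONVEX MAJORANTS FOR SPARSE NEURAL NETWORKS: STATIONARITY WITHOUT SMOOTHING AT THE OPTIMAL RATE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cui and Chen tune the group sparse regularizer of a neural network by a bilevel problem whose lower level minimizes a nonsmooth convex majorant. Their method reaches stationary points of a doubly smoothed problem, provided that the hyperparameters stay bounded. We give a deterministic method for the unsmoothed problem. Its hyperparameters are bounded a priori, and all its accumulation points are Clarke stationary. After $O(\epsilon^{-2})$ derivative evaluations, an iterate is certified to be $\epsilon$-stationary by a single subgradient taken at distance $O(\epsilon^2)$. This count is dimension-free, and it is optimal in the oracle model. Accumulation points with an interior expansion point are Bouligand stationary, and for analytic data the weights then converge. We also show that the majorant model can reduce to minimizing the validation error. For a model without this defect, we obtain Bouligand stationarity at the rate $O(\epsilon^{-2})$ for almost all linear perturbations of the losses.

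**Key words.** Bilevel optimization, group sparsity, convex majorant, Bouligand stationarity, evaluation complexity

**AMS subject classifications.** 90C26, 90C30, 90C33, 90C60

## 1. Introduction

We study the choice of regularization hyperparameters for the feed-forward network
$$X\mapsto W_L\sigma(\cdots\sigma(W_1X+b^1)\cdots)+b^L .$$
Let $u\in\mathbb R^q$ collect its parameters. The blocks $u_{[1]},\dots,u_{[r]}$ are the columns of the weight matrices, and $u_{[0]}$ contains the biases. Let $F(u)$ and $H(u)$ be the mean squared errors on the validation set and the training set, and put $Q(u;\lambda)=\sum_{j=1}^r\lambda_j\|u_{[j]}\|$. The tuning problem is
$$\min_{\lambda,u}\ F(u)\qquad\text{s.t.}\quad\lambda\ge0,\ u\in S(\lambda),\tag{1.1}$$
where $S(\lambda)$ consists of the global solutions of
$$\min_{u\in\Omega}\ H(u)+Q(u;\lambda)\tag{1.2}$$
over a compact box $\Omega=[\underline u,\overline u]$ with nonempty interior.

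Problem (1.2) is neither smooth nor convex. Cui and Chen [9] therefore introduced an expansion point $z$ and the model
$$\min_{\lambda,z,u}\ F(u)\qquad\text{s.t.}\quad\lambda\ge0,\ z\in\Omega,\ u=u(\lambda,z),\tag{1.3}$$
where $\gamma$ bounds $\|\nabla^2H\|$ on $\Omega$ and $u(\lambda,z)$ solves
$$\min_{u\in\Omega}\ H(z)+\nabla H(z)^\top(u-z)+\frac\gamma2\|u-z\|^2+Q(u;\lambda).\tag{1.4}$$
They replace $Q$ by $Q_\mu=\sum_j\lambda_j(\|u_{[j]}\|^2+\mu)^{1/2}$ and smooth the projection onto $\Omega$ with a parameter $\nu\ge\bar\nu>0$. Their main convergence result [9, Theorem 4.10] states that accumulation points of an implicit gradient method are stationary for the problem smoothed with the fixed pair $(\mu,\bar\nu)$. It gives no rate. It assumes that the hyperparameters remain in a compact set, and that $\gamma$ exceeds the Lipschitz constant $L_Q$ of $\nabla Q_\mu$. Since $L_Q\ge\lambda_j/\sqrt\mu$ when column $j$ is allowed to vanish, the last condition prevents letting $\mu\downarrow0$ in a fixed problem (1.3).

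Other work does not close this gap. The smoothing methods in [2, 19] have asymptotic guarantees under a boundedness assumption. Solla and Royset [22] reach stationary points of problems with a composite convex lower level by gradient sampling. Yang, Jiang and Yue [24] obtain Clarke stationarity almost surely with a randomized penalty method, and show that its deterministic version can fail. The rates for Clarke stationarity in [7] require a smooth unconstrained lower level.

For Lipschitz objectives, randomized methods find $(\delta,\epsilon)$-Goldstein stationary points in $O(\delta^{-1}\epsilon^{-3})$ evaluations [25]; see [16] for bilevel versions. This notion averages gradients over a ball of radius $\delta$. For general Lipschitz functions, dimension-free bounds are impossible without the averaging [17], and also without the randomization [10]. For nonconvex lower levels, the method in [18] treats a penalized problem. The bound $\tilde O(\epsilon^{-3})$ in [1] concerns a fixed relaxation, with a smooth lower level objective and a constraint qualification.

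Our results are the following.

(i) We eliminate $\lambda$ from (1.3) exactly. The resulting nonconvex set admits a projection in $O(q\log q)$ operations.

(ii) Our main result, Theorem 4.5, gives Clarke stationarity for (1.3) itself, without smoothing, a boundedness assumption or the condition $\gamma>L_Q$. The method is deterministic and uses no averaging. It needs $O(\epsilon^{-2})$ evaluations at radius $\delta=O(\epsilon^2)$, where the Goldstein bound reads $O(\epsilon^{-5})$. Bouligand stationarity holds at interior expansion points, and everywhere if the subproblems are solved globally. For general smooth $F$ and $H$, the rate is optimal and Bouligand stationarity at the boundary is coNP-hard to recognize.

(iii) We show that interior limit points in [9, Theorem 4.10] are simply critical points of $F$. We then impose exact stationarity for (1.2). For generic linear perturbations, we come within $\epsilon$ of a Bouligand stationary point of the resulting problem in $O(\epsilon^{-2})$ steps.

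Several ideas are borrowed. The elimination of $\lambda$ rests on the correspondence between weighted lasso and ridge penalties [14]; see also [26]. The outer iteration is of prox-linear type [12]. Bouligand stationarity of projected gradient descent on closed sets is due to Olikier and Waldspurger [20] and Pauwels [21], and penalty methods over such sets appear in [15]. The finite length argument follows [3], and the genericity argument is in the spirit of [11, 21].

Section 2 compares (1.1) with (1.3), and Section 3 gives the reformulation. Section 4 contains the method and the main theorem. Section 5 returns to (1.1), and Section 6 concludes.

**Notation.** Norms are Euclidean, $\partial$ is the Clarke subdifferential, and $\Omega_j$ is the factor of $\Omega$ for block $j$. The possibly set-valued projection onto $C$ is $\Pi_C$. The regular normal cone is
$$\hat N_C(x)=\{h:\langle h,x'-x\rangle\le o(\|x'-x\|)\text{ for }x'\in C\},$$
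written $N_C(x)$ if $C$ is convex. If $x\in\Pi_C(a)$, then $a-x\in\hat N_C(x)$. A point $x\in C$ is *Bouligand (B-) stationary* for $\min_Cf$ if $-\nabla f(x)\in\hat N_C(x)$.

## 2. Relationship between problems (1.1) and (1.3)

The following conditions hold throughout.

**Assumption 2.1.** (a) $\sigma$ has a locally Lipschitz second derivative. (b) $\gamma>\max_\Omega\|\nabla^2H\|$. (c) $0\in\Omega_j$ for $j=1,\dots,r$.

We use (a) only through the local Lipschitz continuity of $\nabla F$ and $\nabla^2H$, and the latter is also needed for [9, Lemma 7.3(v)]. Condition (b) is the strict form of the condition in [9]. Condition (c) allows columns to vanish; see Remark 4.7 for other boxes.

Put $T(z)=z-\nabla H(z)/\gamma$ and $A(z)=I-\nabla^2H(z)/\gamma$. There are $\alpha\in(0,1]$, $\omega>0$ and $L_A\ge0$ such that, on $\Omega^+=\{z:\operatorname{dist}(z,\Omega)<\omega\}$,
$$\alpha I\preceq A(z)\preceq2I,\qquad\|A(z)-A(z')\|\le L_A\|z-z'\|.\tag{2.1}$$
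Let $P(\lambda,v)$ minimize $\frac\gamma2\|u-v\|^2+Q(u;\lambda)$ over $\Omega$. Then $u(\lambda,z)=P(\lambda,T(z))$, and
$$u=P(\lambda,v)\iff\gamma(v-u)\in\partial Q(u;\lambda)+N_\Omega(u).\tag{2.2}$$

**Lemma 2.2.** *(i) $\|P(\lambda,v)-P(\lambda',v')\|\le\|v-v'\|+\|\lambda-\lambda'\|/\gamma$ for $\lambda,\lambda'\ge0$.*

*(ii) If $z\in\Omega$ and $e:=\|v-T(z)\|<\alpha\omega$, then $v=T(\hat z)$ for some $\hat z\in\Omega^+$ with $\|\hat z-z\|\le e/\alpha$.*

*Proof.* (i) Write the subgradient in (2.2) blockwise as $\lambda_jh_j$ with $h_j\in\partial\|\cdot\|(u_{[j]})$. Then $u=P(\lambda',v'')$, where $v''$ is obtained by adding $(\lambda'_j-\lambda_j)h_j/\gamma$ to $v_{[j]}$. Now use $\|h_j\|\le1$ and the nonexpansiveness of $P(\lambda',\cdot)$.

(ii) Decreasing $\alpha$ and $\omega$ at the outset if necessary, we assume throughout that $\|\nabla^2H\|\le(1-\alpha)\gamma$ on $\Omega^+$. The map $z'\mapsto v+\nabla H(z')/\gamma$ then has Lipschitz constant $1-\alpha$ there and moves $z$ by $e$. It maps the closed ball of radius $e/\alpha$ about $z$ into itself. Take its fixed point. ∎

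The freedom in $z$ makes (1.3) a very loose relaxation of (1.1).

**Proposition 2.3.** *(i) If $u\in\Omega$ has distance at least $\max_\Omega\|\nabla H\|/\gamma$ from the boundary of $\Omega$, then $(0,z,u)$ is feasible for (1.3) for some $z$.*

*(ii) If a limit point $(\lambda,z,u)$ in [9, Theorem 4.10] has $z,u\in\operatorname{int}\Omega$, then $\nabla F(u)=0$.*

*Proof.* (i) The map $z\mapsto u+\nabla H(z)/\gamma$ is a contraction of $\Omega$ into itself. Its fixed point satisfies $T(z)=u$, so $u(0,z)=u$.

(ii) The smoothed lower level equation in [9] is $u=\Psi_\nu(u-\tau\phi)$, where $\tau>0$ and $\phi=\gamma(u-T(z))+\nabla_uQ_\mu$. By [9, (7.1)–(7.3)], $\Psi_\nu$ is the identity on $\Omega$ and maps no point outside $\operatorname{int}\Omega$ into $\operatorname{int}\Omega$. So the equation is locally $\phi=0$. The Jacobian of its solution with respect to $z$ is the invertible matrix $(I+\nabla_u^2Q_\mu/\gamma)^{-1}A(z)$. Stationarity in $z$ therefore gives $\nabla F(u)=0$. ∎

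We draw two consequences. First, Sections 3 and 4 allow the upper objective to depend on $z$. This covers both (1.3) and objectives such as $F(u)+\rho\|u-z\|^2$. Second, Section 5 treats (1.3) with the constraint $z=u$. By (2.2), that problem is
$$\min_{u\in\mathcal K}F(u),\qquad\mathcal K=\{u\in\Omega:0\in\nabla H(u)+\partial Q(u;\lambda)+N_\Omega(u)\text{ for some }\lambda\ge0\}.\tag{2.3}$$
Every $S(\lambda)$ lies in $\mathcal K$. Hence a B-stationary point of (2.3) that is feasible for (1.1) is B-stationary for (1.1). If $H$ is convex, the two problems are equivalent.

## 3. Exact reformulation of problem (1.3)

Let $f:\mathbb R^{2q}\to\mathbb R$ have a locally Lipschitz gradient, and consider
$$\min_{\lambda,z,u}\ f(z,u)\qquad\text{s.t.}\quad\lambda\ge0,\ z\in\Omega,\ u=u(\lambda,z).\tag{3.1}$$
Fix $\ell_f,L_f>0$ such that $\|\nabla f\|\le\ell_f$ and $\nabla f$ is $L_f$-Lipschitz on $\Omega^+\times\Omega$.

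For $s\in[0,1]^r$, with the convention $s_0=1$, define
$$U(s,v)_{[j]}=\Pi_{\Omega_j}(s_jv_{[j]}),\qquad
\Lambda_j(s,v)=\begin{cases}\gamma(s_j^{-1}-1)\|U(s,v)_{[j]}\|,&s_j>0,\\ \gamma\|v_{[j]}\|,&s_j=0,\end{cases}$$
and let $\Lambda=(\Lambda_1,\dots,\Lambda_r)$. The map $U(s,\cdot)$ is nonexpansive. The set
$$\Gamma=\{(v,U(s,v)):v\in\mathbb R^q,\ s\in[0,1]^r\}$$
is closed and semialgebraic.

**Lemma 3.1.** *(i) $U(s,v)=P(\Lambda(s,v),v)$, and $\Gamma=\{(v,P(\lambda,v)):v\in\mathbb R^q,\lambda\ge0\}$.*

*(ii) $\Lambda(s,\cdot)$ is $\gamma$-Lipschitz, and $\|\Lambda(s,v)\|\le\gamma\|v\|$.*

*(iii) If $(\eta,\xi)\in\hat N_\Gamma(v,u)$, then $\|\eta\|\le\|\xi\|$.*

*Proof.* (i) Both $U$ and $P$ project the bias block onto $\Omega_0$. Fix another block and drop its index.

Suppose that $u\ne0$, $s\in(0,1]$ and $\lambda=\gamma(s^{-1}-1)\|u\|$. Then (2.2) reads $v-u/s\in N_\Omega(u)$, which is equivalent to $u=\Pi_\Omega(sv)$. For fixed $u\neq0$, the relation between $s\in(0,1]$ and $\lambda\ge0$ is a bijection. This proves both claims for nonzero blocks.

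If $P(\lambda,v)=0$, then $s=0$ gives $U=0$. Conversely, let $U(s,v)=0$. If $s>0$, then $v\in N_\Omega(0)$ and (2.2) holds with $\lambda=0$. If $s=0$, it holds with $\lambda=\gamma\|v\|$.

(ii) Each $\Lambda_j$ is $\gamma$-Lipschitz in $v_{[j]}$, and $\Lambda(s,0)=0$.

(iii) Let $u=U(s,v)$. Testing the normal on $(v+t\eta,U(s,v+t\eta))$ gives $t\|\eta\|^2-t\|\xi\|\|\eta\|\le o(t)$ as $t\downarrow0$. ∎

The next result is proved in the Appendix.

**Proposition 3.2.** *A projection onto $\Gamma$, together with a corresponding $s$, can be computed in $O(q\log q)$ operations, where solving a univariate polynomial equation of degree at most six counts as one operation.*

Define
$$\mathcal G=\{(z,u):z\in\Omega^+,\ (T(z),u)\in\Gamma\},\qquad\mathcal X=\{(z,u)\in\mathcal G:z\in\Omega\}.$$
By Lemma 3.1, problem (3.1) is the minimization of $f$ over the compact set $\mathcal X$, and B-stationarity for (3.1) refers to this form.

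In the variables of [9], put $y=(\lambda,z)$, $Y=\mathbb R^r_+\times\Omega$ and $\tilde f(y)=f(z,P(\lambda,T(z)))$, extended to negative $\lambda$ in any locally Lipschitz way. A point $y\in Y$ is *Clarke stationary* if $0\in\partial\tilde f(y)+N_Y(y)$.

**Definition 3.3.** A point $x=(z,u)\in\mathcal X$ is *$(\delta,\epsilon)$-stationary* if there are $\hat x=(\hat z,\hat u)\in\mathcal G$ and $\zeta\in N_\Omega(z)$ with
$$\|\hat x-x\|\le\delta,\qquad\operatorname{dist}\big(-\nabla f(\hat x)-(\zeta,0),\,\hat N_{\mathcal G}(\hat x)\big)\le\epsilon .$$

**Proposition 3.4.** *Let $\kappa=3+1/\gamma$.*

*(i) In Definition 3.3, every $\hat\lambda\ge0$ with $\hat u=P(\hat\lambda,T(\hat z))$ satisfies*
$$\operatorname{dist}\big(0,\ \partial\tilde f(\hat\lambda,\hat z)+N_Y(\hat\lambda,z)\big)\le\kappa\epsilon .$$

*(ii) Let $(z,u)$ be B-stationary and $y=(\lambda,z)\in Y$ with $u=u(\lambda,z)$. Then $\tilde f(y')\ge\tilde f(y)-o(\|y'-y\|)$ for $y'\in Y$.*

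*Proof.* By Lemma 2.2(i) and (2.1), the map $(\lambda,z)\mapsto(z,P(\lambda,T(z)))$ is $\kappa$-Lipschitz from $\mathbb R^r_+\times\Omega^+$ into $\mathcal G$. It sends $Y$ into $\mathcal X$, which gives (ii).

For (i), let $\epsilon'>\epsilon$. The point $\hat x$ locally minimizes $f(x')+\langle\zeta,z'\rangle+\epsilon'\|x'-\hat x\|$ on $\mathcal G$. So $\hat y=(\hat\lambda,\hat z)$ locally minimizes $\tilde f(y')+\langle\zeta,z'\rangle+\kappa\epsilon'\|y'-\hat y\|$ on $\mathbb R^r_+\times\mathbb R^q$. Apply Clarke's necessary condition and sum rule [8, Sections 2.3–2.4], and let $\epsilon'\downarrow\epsilon$. ∎

Part (ii) holds for every $\lambda$ that represents $(z,u)$. Thus B-stationarity cannot be obtained merely by taking $\lambda_j$ so large that $\tilde f$ is locally independent of it.

## 4. Graph projection method for problem (3.1)

### 4.1. Linearized subproblem

Given a function $E$, constants $L_E,\epsilon>0$ and $p_0\in\Gamma$, the routine $\mathrm{PG}(E,L_E,p_0,\epsilon)$ iterates
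$$p_{i+1}\in\Pi_\Gamma\big(p_i-\nabla E(p_i)/(2L_E)\big).$$
It returns $p_{i+1}$ as soon as $3L_E\|p_{i+1}-p_i\|\le\epsilon$. We record its standard properties.

**Lemma 4.1.** *Let $E$ be continuously differentiable and bounded below on $\Gamma$. Suppose that $\|\nabla E(p')-\nabla E(p)\|\le L_E\|p'-p\|$ whenever $p'\in\mathbb R^q\times\Omega$, $p\in\Gamma$ and $E(p)\le E(p_0)$. Then PG returns $\hat p$ with*
$$E(\hat p)\le E(p_0),\qquad\operatorname{dist}(-\nabla E(\hat p),\hat N_\Gamma(\hat p))\le\epsilon$$
*after at most $1+18L_E(E(p_0)-E(\hat p))/\epsilon^2$ steps.*

*Proof.* Let $h=p_{i+1}-p_i$. Comparison with $p_i\in\Gamma$ gives $\langle\nabla E(p_i),h\rangle\le-L_E\|h\|^2$. By induction, $E(p_{i+1})\le E(p_i)-\frac{L_E}2\|h\|^2$. Every step but the last thus lowers $E$ by at least $\epsilon^2/(18L_E)$. The vector $-2L_Eh-\nabla E(p_i)$ lies in $\hat N_\Gamma(p_{i+1})$ and is within $3L_E\|h\|$ of $-\nabla E(p_{i+1})$. ∎

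Fix
$$M\ge2(L_f+\ell_fL_A)/\alpha^2.\tag{4.1}$$
At $x^k=(z^k,u^k)\in\mathcal X$, with tolerance $\epsilon_k>0$, put $v^k=T(z^k)$, $p^k=(v^k,u^k)$, $A_k=A(z^k)$ and
$$Z_k(v)=z^k+A_k^{-1}(v-v^k),\qquad g^k=\big(A_k^{-1}\nabla_zf(x^k),\nabla_uf(x^k)\big).$$
For $p=(v,u)$, define
$$m_k(p)=\langle g^k,p-p^k\rangle+\frac M2\|p-p^k\|^2,\qquad E_k(p)=m_k(p)+\frac{\beta_k}2\operatorname{dist}(Z_k(v),\Omega)^2,$$
where $\beta_k=36\ell_f^2M/\epsilon_k^2$. The function $E_k$ is bounded below, and its gradient is Lipschitz with constant $L_k=M+\beta_k/\alpha^2$.

### 4.2. Graph projection method

---
**Algorithm 4.1** Graph projection method

**Require:** $z^0\in\Omega$, $s^0\in[0,1]^r$, $\epsilon_0>0$, and $M$ as in (4.1). For $k=0,1,2,\dots$:

1. Set $u^k=U(s^k,T(z^k))$ and $\lambda^k=\Lambda(s^k,T(z^k))$.
2. If $z^k\in\operatorname{int}\Omega$, set $t_k=\max\{M,\,2\|g^k\|/(\alpha\operatorname{dist}(z^k,\operatorname{bd}\Omega))\}$ and take $\bar p^k\in\Pi_\Gamma(p^k-g^k/t_k)$. Otherwise set $t_k=\infty$ and $\bar p^k=p^k$.
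3. If $t_k=M$, set $\hat p^k=\bar p^k$. Otherwise set $\hat p^k=\mathrm{PG}(E_k,L_k,\bar p^k,\epsilon_k)$.
4. Write $\hat p^k=(\hat v^k,\hat u^k)$ with $\hat u^k=U(s^{k+1},\hat v^k)$, and set $z^{k+1}=\Pi_\Omega(Z_k(\hat v^k))$.
5. Set $\epsilon_{k+1}=\epsilon_k/2$ if $M\|\hat p^k-p^k\|\le\epsilon_k$, and $\epsilon_{k+1}=\epsilon_k$ otherwise.
---

An iteration evaluates $\nabla f$, $\nabla H$ and $\nabla^2H$ once. The remaining work consists of projections and linear solves with the fixed positive definite matrix $A_k$, which we take to be exact. If $z^k$ has distance at least $2\ell_f/(\alpha^2M)$ from the boundary, then $t_k=M$ and one projection onto $\Gamma$ suffices.

**Lemma 4.2.** *For all $k$, $E_k(\hat p^k)\le E_k(\bar p^k)\le0$ and $\operatorname{dist}(-\nabla E_k(\hat p^k),\hat N_\Gamma(\hat p^k))\le\epsilon_k$. If $t_k<\infty$, then*
$$E_k(\hat p^k)\le f(x)-f(x^k)+13t_k\|x-x^k\|^2\qquad\text{for all }x\in\mathcal X.\tag{4.2}$$

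*Proof.* If $t_k=\infty$, use $E_k(p^k)=0$ and Lemma 4.1. Otherwise, $\bar p^k=(\bar v,\bar u)$ minimizes
$$\pi(p)=\langle g^k,p-p^k\rangle+\frac{t_k}2\|p-p^k\|^2$$
over $\Gamma$. Since $\pi(\bar p^k)\le\pi(p^k)=0$, we have $\|\bar p^k-p^k\|\le2\|g^k\|/t_k$. Hence $Z_k(\bar v)\in\Omega$ and
$$E_k(\hat p^k)\le E_k(\bar p^k)=m_k(\bar p^k)\le\min_\Gamma\pi\le0 .$$
If $t_k=M$, then $-\nabla E_k(\hat p^k)=-\nabla\pi(\bar p^k)\in\hat N_\Gamma(\hat p^k)$. If $t_k>M$, the residual bound comes from Lemma 4.1.

Now let $x=(z,U(s,T(z)))\in\mathcal X$. Put $v'=v^k+A_k(z-z^k)$ and $p'=(v',U(s,v'))\in\Gamma$, so that $Z_k(v')=z$. By (2.1),
$$\|U(s,v')-U(s,T(z))\|\le\|v'-T(z)\|\le\min\Big\{\frac{L_A}2\|z-z^k\|^2,\ 2\|z-z^k\|\Big\}.$$
Therefore $\|p'-p^k\|\le5\|x-x^k\|$ and
$$\langle g^k,p'-p^k\rangle\le\langle\nabla f(x^k),x-x^k\rangle+\frac{\ell_fL_A}2\|x-x^k\|^2\le f(x)-f(x^k)+\frac M4\|x-x^k\|^2 .$$
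Inserting these bounds into $E_k(\hat p^k)\le\pi(p')$ proves (4.2). ∎

We write
$$D_k=\|\hat p^k-p^k\|,\quad d_k=\operatorname{dist}(Z_k(\hat v^k),\Omega),\quad e_k=\|T(z^{k+1})-\hat v^k\|,\quad R_k=\max\{MD_k,\epsilon_k\},$$
and $\Delta=f(x^0)-\min_{\mathcal X}f+\epsilon_0^2/(3M)$.

**Lemma 4.3.** *For all $k$,*
$$\|(z^{k+1},\hat u^k)-x^k\|\le\frac{D_k}\alpha,\qquad\|u^{k+1}-\hat u^k\|\le e_k\le\frac{M}{4\ell_f}D_k^2+2d_k,\tag{4.3}$$
$$f(x^{k+1})\le f(x^k)+m_k(\hat p^k)-\frac M4D_k^2+3\ell_fd_k.\tag{4.4}$$
*Moreover, $f(x^k)$ converges, and*
$$\sum_{k\ge0}\Big(|E_k(\hat p^k)|+\frac{R_k^2}{8M}\Big)\le\Delta.\tag{4.5}$$

*Proof.* Nonexpansiveness of $\Pi_\Omega$ gives $\|z^{k+1}-z^k\|\le\|\hat v^k-v^k\|/\alpha$. Expanding $T$ at $z^k$ then gives $e_k\le L_AD_k^2/(2\alpha^2)+2d_k$. Together with (4.1) and the nonexpansiveness of $U(s^{k+1},\cdot)$, this proves (4.3). Next,
$$\begin{aligned}f(x^{k+1})&\le f(z^{k+1},\hat u^k)+\ell_fe_k\\&\le f(x^k)+\langle g^k,\hat p^k-p^k\rangle+\ell_fd_k+\frac{L_f}{2\alpha^2}D_k^2+\ell_fe_k\\&\le f(x^k)+\langle g^k,\hat p^k-p^k\rangle+\frac M4D_k^2+3\ell_fd_k,\end{aligned}$$
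which is (4.4). Since $3\ell_fd_k-\beta_kd_k^2/2\le9\ell_f^2/(2\beta_k)=\epsilon_k^2/(8M)$, we get
$$f(x^{k+1})\le f(x^k)+E_k(\hat p^k)-\frac M4D_k^2+\frac{\epsilon_k^2}{8M}.$$

Put $V_k=f(x^k)+\epsilon_k^2/(3M)$. If $MD_k>\epsilon_k$, the last two terms above sum to at most $-R_k^2/(8M)$. Otherwise $R_k=\epsilon_k$, and halving $\epsilon_k$ lowers $\epsilon_k^2/(3M)$ by $\epsilon_k^2/(4M)$. In both cases,
$$V_{k+1}\le V_k-|E_k(\hat p^k)|-R_k^2/(8M).$$
Summation proves (4.5). In particular $\epsilon_k\to0$. As $V_k$ converges, so does $f(x^k)$. ∎

The next lemma turns a small $R_k$ into stationarity for the nonlinear problem. The key point is that the multipliers are bounded independently of $\beta_k$.

**Lemma 4.4.** *If $R_k\le R_*:=\min\{\ell_f/4,\sqrt{\alpha\omega\ell_fM}\}$, then $e_k<R_k^2/(\ell_fM)$, and $x^{k+1}$ is $\big(2R_k^2/(\alpha\ell_fM),\,6R_k\big)$-stationary. In Definition 3.3 one can take $\hat x=(\hat z^k,\hat u^k)$ with $T(\hat z^k)=\hat v^k$.*

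*Proof.* Let $\zeta=\beta_k(Z_k(\hat v^k)-z^{k+1})\in N_\Omega(z^{k+1})$. Then
$$\nabla E_k(\hat p^k)=g^k+M(\hat p^k-p^k)+(A_k^{-1}\zeta,0).$$
Lemma 4.2 gives $(\eta,\xi)\in\hat N_\Gamma(\hat p^k)$ with $\|g^k+(A_k^{-1}\zeta,0)+(\eta,\xi)\|\le2R_k$. Multiplying the first block by $A_k$ yields
$$\|\nabla f(x^k)+(\zeta,0)+(A_k\eta,\xi)\|\le4R_k\le\ell_f.\tag{4.6}$$
The second block and Lemma 3.1(iii) give $\|\eta\|\le\|\xi\|\le2\ell_f$. The first block then gives $\|\zeta\|\le6\ell_f$. Hence $d_k=\|\zeta\|/\beta_k\le R_k^2/(6\ell_fM)$, and (4.3) implies
$$e_k\le\frac{R_k^2}{4\ell_fM}+\frac{R_k^2}{3\ell_fM}<\frac{R_k^2}{\ell_fM}\le\alpha\omega .$$

By Lemma 2.2(ii), there is $\hat z^k\in\Omega^+$ with $T(\hat z^k)=\hat v^k$ and $\|\hat z^k-z^{k+1}\|\le e_k/\alpha$. The point $\hat x=(\hat z^k,\hat u^k)$ lies in $\mathcal G$, and
$$\|\hat x-x^{k+1}\|\le\frac{2e_k}\alpha,\qquad\|\hat x-x^k\|\le\frac{D_k+e_k}\alpha\le\frac{5R_k}{4\alpha M}.$$
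The smooth map $(z,u)\mapsto(T(z),u)$ sends $\mathcal G$ into $\Gamma$, so $(A(\hat z^k)\eta,\xi)\in\hat N_{\mathcal G}(\hat x)$. Replacing $\nabla f(x^k)$ and $A_k$ in (4.6) by $\nabla f(\hat x)$ and $A(\hat z^k)$ changes its left side by at most
$$(L_f+2\ell_fL_A)\|\hat x-x^k\|\le\alpha^2M\|\hat x-x^k\|\le2R_k.\qquad∎$$

We can now prove the main result. Problem (1.3) is the case $f(z,u)=F(u)$.

**Theorem 4.5.** *Under Assumption 2.1, Algorithm 4.1 has the following properties.*

*(i) Every $(\lambda^k,z^k,u^k)$ is feasible for (3.1), and $\|\lambda^k\|\le\max_{z\in\Omega}\|\gamma z-\nabla H(z)\|$.*

*(ii) For $0<\epsilon\le\min\{\epsilon_0,R_*\}$, some $x^k$ with*
$$k\le1+8M\Delta\,\epsilon^{-2}$$
*is $\big(2\epsilon^2/(\alpha\ell_fM),\,6\epsilon\big)$-stationary. At most $O(\epsilon^{-4})$ projections onto $\Gamma$ are computed until then.*

*(iii) Every accumulation point of $(\lambda^k,z^k)$ is Clarke stationary.*

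*(iv) Every accumulation point $x^*=(z^*,u^*)$ of $x^k$ with $z^*\in\operatorname{int}\Omega$ is B-stationary. If such a point exists and $f$ and $H$ are real analytic, then $x^k\to x^*$.*

*Proof.* (i) This is Lemma 3.1(i) and (ii).

(ii) Let $K$ be the first index with $R_K\le\epsilon$. By (4.5), $K\le8M\Delta/\epsilon^2$, and Lemma 4.4 applies to $x^{K+1}$.

A halving at an iteration $k<K$ requires $\epsilon_k=R_k>\epsilon$. So $\epsilon_k\ge\epsilon/2$ for $k\le K$. By Lemmas 4.1 and 4.2, iteration $k$ uses at most $2+18L_k|E_k(\hat p^k)|/\epsilon_k^2$ projections. By (4.5), the total is at most
$$2(K+1)+\frac{72M\Delta}{\epsilon^2}\Big(1+\frac{144\ell_f^2}{\alpha^2\epsilon^2}\Big).$$

(iii) By (4.5), $R_k\to0$, so Lemma 4.4 applies for large $k$. Put $\hat\lambda^k=\Lambda(s^{k+1},\hat v^k)$. Lemma 3.1 gives $\hat u^k=P(\hat\lambda^k,T(\hat z^k))$ and $\|\hat\lambda^k-\lambda^{k+1}\|\le\gamma e_k\to0$. Also $\hat z^k-z^{k+1}\to0$. By Proposition 3.4(i),
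$$\operatorname{dist}\big(0,\ \partial\tilde f(\hat\lambda^k,\hat z^k)+N_Y(\hat\lambda^k,z^{k+1})\big)\le6\kappa R_k\to0 .$$
Both $\partial\tilde f$ and $N_Y$ have closed graphs, and $\partial\tilde f$ is locally bounded. So we may pass to the limit along any convergent subsequence.

(iv) Consider large $k$ for which $x^k$ is near $x^*$. Then $t_k$ is bounded by some $\bar t$. Also $d_k=0$, because $\|Z_k(\hat v^k)-z^k\|\le D_k/\alpha\to0$. Thus $E_k(\hat p^k)=m_k(\hat p^k)$, and (4.2) and (4.4) give, with $C=13\bar t$,
$$f(x^{k+1})\le f(x)+C\|x-x^k\|^2\qquad\text{for all }x\in\mathcal X.\tag{4.7}$$
From $m_k(\hat p^k)\le0$ we get $MD_k\le2\|g^k\|\le2\ell_f/\alpha$. Then (4.3) gives $\|x^{k+1}-x^k\|\le2D_k/\alpha$, and (4.4) gives
$$\|x^{k+1}-x^k\|^2\le\frac{16}{\alpha^2M}\big(f(x^k)-f(x^{k+1})\big).\tag{4.8}$$
Both assertions now follow from Lemma 7.1(ii). ∎

Part (iv) allows zero columns and active bounds in $u^*$, and needs no strict complementarity. The sigmoid, tanh and softplus activations are analytic. The restriction on $z^*$ disappears if the subproblems are solved globally.

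**Theorem 4.6.** *Replace steps 2 and 3 by $\hat p^k\in\operatorname{argmin}\{m_k(p):p=(v,u)\in\Gamma,\ Z_k(v)\in\Omega\}$. Then every accumulation point of $x^k$ is B-stationary, and $x^k$ converges if $f$ and $H$ are real analytic. One of the first $\lceil208M\Delta\epsilon^{-2}\rceil$ iterates lies within $\epsilon/(52M)$ of a point $\check x\in\mathcal X$ with $\operatorname{dist}(-\nabla f(\check x),\hat N_{\mathcal X}(\check x))\le\epsilon$.*

*Proof.* A minimizer exists by coercivity. We have $d_k=0$ and $m_k(\hat p^k)\le0$. The proofs of (4.3) and (4.4) are unchanged, so $f(x^k)$ is nonincreasing. The point $p'$ in the proof of Lemma 4.2 is feasible for the new subproblem, so (4.2) holds with $M$ in place of $t_k$. Hence (4.7), with $C=13M$, and (4.8) hold for all $k$. Lemma 7.1(ii) gives the first two claims. One of the first $\lceil208M\Delta\epsilon^{-2}\rceil$ steps lowers $f$ by at most $\epsilon^2/(208M)$, and Lemma 7.1(i) gives the last claim. ∎

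**Remark 4.7.** Assumption 2.1(c) serves only to keep $\Lambda$ finite and bounded. If $0\notin\Omega_j$, set $\Lambda_j=+\infty$ when $s_j=0$. The statements about $x^k$ and $\mathcal X$ remain valid, and Theorem 4.5(iii) holds for every finite accumulation point.

### 4.3. Sharpness

The proofs above apply to all $F$ and $H$ with the stated smoothness. The next two results concern this class, and not networks specifically. They use instances with $f=F$ and $r=0$.

We need the following result [6, Theorem 2 and Section 5.2]. Given $L_F,\Delta_0,\epsilon>0$ and a randomized algorithm that queries derivatives of any order, there is a function $F$ with $L_F$-Lipschitz gradient and $F(0)-\inf F\le\Delta_0$ that is hard for it. With probability at least $1/2$, the algorithm needs $cL_F\Delta_0\epsilon^{-2}$ queries to find $u$ with $\|\nabla F(u)\|\le4\epsilon$, where $c>0$ is absolute. The hard functions have the form $F_0+c_0\|\cdot\|^2$ with $\|\nabla F_0\|\le c_1$, where $c_0,c_1>0$ depend only on $L_F,\Delta_0,\epsilon$.

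**Proposition 4.8.** *Finding an $(\epsilon/L_F,\epsilon)$-stationary point requires $cL_F\Delta_0\epsilon^{-2}$ queries in the same sense, even if $\alpha=1/2$ and $L_A=0$. Thus the iteration bound in Theorem 4.5(ii) has optimal order.*

*Proof.* Take $H=\gamma\|u\|^2/4$, $\Omega=[-b,b]^q$ and $\omega=b>c_1/c_0$. Then $\mathcal G$ is an open piece of the subspace $\{(2h,h)\}$. An $(\epsilon/L_F,\epsilon)$-stationary point $(z,u)$ therefore satisfies
$$\|2\zeta+\nabla F(u)\|\le(\sqrt5+1)\epsilon\le4\epsilon$$
for some $\zeta\in N_\Omega(z)$. If $\zeta_i\ne0$, then $u_i=\pm b/2$ has the sign of $\zeta_i$, and so does $\partial_iF(u)$. Hence $\|\nabla F(u)\|\le4\epsilon$. ∎

We do not claim that the subproblem of Theorem 4.6 can be solved in polynomial time. The next result explains the obstacle. It transfers to (1.3) a phenomenon known for piecewise linear functions [13, 23], and is proved in the Appendix.

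**Proposition 4.9.** *Deciding whether a given point with $z\in\operatorname{bd}\Omega$ is B-stationary for (1.3) is coNP-hard, even for linear $F$ and quadratic $H$.*

## 5. Graph projection method for problem (2.3)

By Lemma 3.1, $\mathcal K=\{u:(T(u),u)\in\Gamma\}$. Let $L_F$ be a Lipschitz constant of $\nabla F$ on $\Omega$, and put
$$\Delta_F=\max_\Omega F-\min_\Omega F+1,\qquad\rho_j=2^j,\qquad\Phi_j(v,u)=F(u)+\frac{\rho_j}2\|v-T(u)\|^2 .$$

---
**Algorithm 5.1** For stages $j=0,1,2,\dots$:

1. From any $z\in\Omega$, iterate $z\mapsto z^+=\Pi_\Omega(T(z))$ until $\|z^+-z\|^2\le1/(2\rho_j)$. Put $p=(T(z),z^+)\in\Gamma$.
2. If $j\ge1$ and $\Phi_j(p^{j-1})<\Phi_j(p)$, replace $p$ by $p^{j-1}$.
3. Set $p^j=(v^j,u^j)=\mathrm{PG}\big(\Phi_j,\ L_F+\rho_j(5+L_A\sqrt{2\Delta_F}),\ p,\ 1/\rho_j\big)$.
---

A PG step now needs two gradients, one Hessian-vector product and one projection. Hyperparameters are recovered through $\Lambda$ as before.

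Let $K(a,b)$ denote problem (2.3) for the losses $H(u)+a^\top u$ and $F(u)+b^\top u$. Put
$$\hat{\mathcal N}=\{(v,u,\eta,\xi):(v,u)\in\Gamma,\ (\eta,\xi)\in\hat N_\Gamma(v,u)\},\qquad\mathcal N=\operatorname{cl}\hat{\mathcal N},$$
$$\Theta(v,u,\eta,\xi)=\big(\gamma(T(u)-v),\ -\nabla F(u)-\xi-A(u)\eta\big).$$

**Lemma 5.1.** *If $w=(v,u,\eta,\xi)\in\hat{\mathcal N}$ and $\Theta(w)=(a,b)$, then $u$ is B-stationary for $K(a,b)$.*

*Proof.* A point $u'$ is feasible exactly when $(T(u')-a/\gamma,u')\in\Gamma$. So $u$ is feasible, and feasible points satisfy $\langle A(u)\eta+\xi,u'-u\rangle\le o(\|u'-u\|)$. Finally, $A(u)\eta+\xi=-\nabla F(u)-b$. ∎

We use two facts from [4, Chapters 2 and 9]. First, a nonempty semialgebraic set $C$ satisfies $\dim(\operatorname{cl}C\setminus C)<\dim C$. Second, it has a finite Whitney stratification into smooth manifolds. In such a stratification, a stratum that meets the closure of another has smaller dimension, and its tangent spaces lie in the limits of the tangent spaces of the other.

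**Lemma 5.2.** *Let $\sigma\in C^\infty$. For almost every $(a,b)$, the set $\Sigma=\{w\in\mathcal N:\Theta(w)=(a,b)\}$ is a finite subset of $\hat{\mathcal N}$. Moreover, every sequence $w^j\in\mathcal N$ with $\Theta(w^j)\to(a,b)$ is bounded and satisfies*
$$\operatorname{dist}(w^j,\Sigma)=O(\|\Theta(w^j)-(a,b)\|).$$

*Proof.* Stratify $\Gamma$. Regular normals are orthogonal to the stratum through their base point. By the Whitney property, the same holds for all elements of $\mathcal N$. By Sard's theorem, almost every $a$ is a regular value of $(v,u)\mapsto\gamma(T(u)-v)$ on every stratum.

For such $a$, let $\Theta(w^j)\to(a,b)$. The pairs $(v^j,u^j)$ are bounded. If $(\eta^j,\xi^j)$ were unbounded, normalization would give $(v,u,\eta,\xi)\in\mathcal N$ with $\gamma(T(u)-v)=a$, $\xi=-A(u)\eta$ and $\eta\ne0$. Then $\langle\eta,\dot v-A(u)\dot u\rangle=0$ for all $(\dot v,\dot u)$ tangent to the stratum, which contradicts regularity. So $w^j$ is bounded. In particular, $\Sigma$ is compact.

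The semialgebraic set $\hat{\mathcal N}$ lies in the union of the normal bundles of the strata, so $\dim\mathcal N\le2q$ and $\dim(\mathcal N\setminus\hat{\mathcal N})<2q$. Stratify $\mathcal N$. Exclude from $\mathbb R^{2q}$ the images under $\Theta$ of $\mathcal N\setminus\hat{\mathcal N}$ and of the strata of dimension below $2q$. Exclude also the critical values of $\Theta$ on the strata of dimension $2q$. The excluded set is null.

For the remaining $(a,b)$, we have $\Sigma\subset\hat{\mathcal N}$. Strata of dimension $2q$ are open in $\mathcal N$, so $\Theta|_{\mathcal N}$ is a local diffeomorphism at every point of $\Sigma$. Thus $\Sigma$ is discrete, hence finite. All accumulation points of $w^j$ lie in $\Sigma$, and the Lipschitz continuity of the local inverses gives the estimate. ∎

**Theorem 5.3.** *(i) Algorithm 5.1 completes stage $j$ within $O(\rho_j^3)$ steps. The point $u^j$ is exactly B-stationary for $K(a_j,b_j)$ for some $a_j,b_j$ with $\|a_j\|\le\gamma\sqrt{2\Delta_F/\rho_j}$ and $\|b_j\|\le3/\rho_j$.*

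*(ii) Let $\sigma\in C^\infty$. For almost every $(a,b)$, Algorithm 5.1 applied to $K(a,b)$ satisfies $\operatorname{dist}(u^j,\mathcal B)=O(1/\rho_j)$ for a finite set $\mathcal B$ of B-stationary points of $K(a,b)$, and completes stage $j$ within $O(\rho_j^2)$ steps. It therefore comes within $\epsilon$ of a B-stationary point in $O(\epsilon^{-2})$ steps, with a constant depending on the instance.*

*Proof.* (i) Each update in step 1 lowers $H$ by at least $\frac\gamma2\|z^+-z\|^2$, so there are $O(\rho_j)$ updates. Since $T$ is 2-Lipschitz, PG starts with $\Phi_j(p)\le\max_\Omega F+1$. On this level set, $c(p):=v-T(u)$ satisfies $\|c(p)\|\le\sqrt{2\Delta_F/\rho_j}$.

The Jacobian $(I,-A(u))$ of $c$ has norm at most $\sqrt5$ and is $L_A$-Lipschitz. Hence
$$\|\nabla\Phi_j(p')-\nabla\Phi_j(p)\|\le\big(L_F+\rho_j(5+L_A\|c(p)\|)\big)\|p'-p\|.$$
Lemma 4.1 applies and gives the step count. It also gives $(\eta^j,\xi^j)\in\hat N_\Gamma(p^j)$ with
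$$\|\rho_jc(p^j)+\eta^j\|\le\frac1{\rho_j},\qquad\|\nabla F(u^j)-\rho_jA(u^j)c(p^j)+\xi^j\|\le\frac1{\rho_j}.\tag{5.1}$$
Put $w^j=(p^j,\eta^j,\xi^j)$ and $(a_j,b_j)=\Theta(w^j)$. These vectors obey the stated bounds, and Lemma 5.1 applies.

(ii) Take $(a,b)$ as in Lemma 5.2. In the rest of the proof, $F$, $c$ and $\Phi_j$ refer to the perturbed losses, while $\Theta$ is unchanged. Part (i) gives $\Theta(w^j)=(a+a_j,b+b_j)\to(a,b)$, so $\eta^j$ is bounded. Then (5.1) improves the bound on $\|c(p^j)\|$, and hence on $\|a_j\|$, to $O(1/\rho_j)$. Let $\mathcal B$ consist of the $u$-components of $\Sigma$. Lemmas 5.1 and 5.2 give the distance estimate.

Let $F_j^*$ be the value of $F$ at a point of $\mathcal B$ nearest to $u^j$. By step 2,
$$F^*_{j+1}-O(1/\rho_j)\le\Phi_{j+1}(p^{j+1})\le\Phi_{j+1}(p^j)\le F_j^*+O(1/\rho_j).$$
The sequence $F_j^*$ takes finitely many values. It is therefore eventually nonincreasing, and then eventually constant. So stage $j+1$ lowers $\Phi_{j+1}$ by only $O(1/\rho_j)$, and takes $O(\rho_j^2)$ steps by Lemma 4.1. Summing over the stages completes the proof. ∎

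## 6. Conclusion

Eliminating the hyperparameters turns the convex majorant model into a problem over a nonconvex set with an inexpensive projection. This yields Clarke stationarity for the unsmoothed model, bounded hyperparameters and an optimal evaluation bound. It also yields B-stationarity at interior expansion points, and at all points when the subproblems are solved globally. The same projection handles problem (2.3), where the weights must be stationary for the training problem. Our results do not certify global optimality in a nonconvex problem (1.2). We have not tested the methods numerically, and we do not know whether the worst-case number of inner projections is optimal.

## 7. APPENDIX

*Proof of Proposition 3.2.* The projection of $(a,b)$ onto $\Gamma$ separates over the blocks. In one block we minimize $\sum_i\chi_i(s)$ over $s\in[0,1]$, with $s=1$ fixed for the biases, where
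$$\chi_i(s)=\min_{t\in\mathbb R}\ (t-a_i)^2+\big(\Pi_{[\underline u_i,\overline u_i]}(st)-b_i\big)^2 .$$
The minimization can be restricted to a compact interval independent of $s$, so $\chi_i$ is continuous.

For $s>0$, the objective is piecewise quadratic in $t$, with knots $c/s$ for $c\in\{\underline u_i,\overline u_i\}$. Hence $\chi_i(s)$ is the least admissible value among the following:

- $(c/s-a_i)^2+(c-b_i)^2$, attained at the knot $t=c/s$;
- $(c-b_i)^2$, attained at $t=a_i$ and admissible if $sa_i$ lies beyond the bound $c$;
- $(sa_i-b_i)^2/(1+s^2)$, attained at $t=(a_i+sb_i)/(1+s^2)$ and admissible if $st\in[\underline u_i,\overline u_i]$.

Each value has the form $N(s)/(s^2(1+s^2))$ with $\deg N\le4$. All comparisons and admissibility tests are polynomial inequalities of degree at most four. So each $\chi_i$ has $O(1)$ pieces of this form.

Sort the breakpoints of the block and sweep through them, updating the five coefficients of the summed numerator. On each interval, the minimum is attained at an endpoint or at a zero of the derivative, whose numerator has degree at most six. At $s=0$ the minimizer is $t=a_i$. Sorting dominates the cost. ∎

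*Proof of Proposition 4.9.* Take a graph on $\{1,\dots,n\}$ with edge set $\mathcal E$, and an integer $k\ge1$. For $h=(h_0,\dots,h_n)$, put
$$\phi(h)=(k-1)|h_0|-\sum_{ij\in\mathcal E}|h_i-h_j|+|\mathcal E|\sum_{i=1}^n\big(|h_i|+|h_i-h_0|-|h_0|\big).$$
The bracket is twice the distance from $h_i$ to the segment between $0$ and $h_0$. So moving each $h_i$ to its nearest point in this segment does not increase $\phi$. On the resulting cube, $\phi$ is concave in $(h_1,\dots,h_n)$, and its minimum is $(k-1-\mathrm{maxcut})|h_0|$. Thus $\phi\ge0$ exactly when no cut has $k$ or more edges, which is coNP-hard to decide.

Using $|t|=t^++(-t)^+$, write $\phi(h)=\sum_jc_j(Bh)_j^+$ with integer $B$ and $c$. Split vectors as $d=(d',d'',d''')$, where $d'$ is indexed like $h$, $d''$ is indexed by the rows of $B$, and $d'''$ is a scalar. With $\mathbf 1$ the all-ones vector, define the symmetric matrix $C$ by
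$$Cd=(B^\top d'',\ Bd'+d'''\mathbf 1,\ \mathbf 1^\top d''),$$
and let $\tau=1/(2\sum_{i,j}|C_{ij}|)$. Take $\gamma=1$, $\Omega=[0,2]^q$ and $z^*=(\mathbf 1,0,0)$. Choose the quadratic $H$ and the linear $F$ so that
$$T(z^*+d)=(-\mathbf 1,0,1)+d+\tau Cd,\qquad F(u)=c^\top u''+\|c\|_1u'''/\tau .$$
Then $\|\nabla^2H\|\le1/2$, and $\mathcal X$ is the graph of the Lipschitz map $\Pi_\Omega\circ T$ over $\Omega$.

A small $d$ is feasible exactly when $d''\ge0$ and $d'''\ge0$. It changes the objective by
$$\sum_jc_j\big(d''_j+\tau(Bd')_j+\tau d'''\big)^++\|c\|_1\big(d'''/\tau+\mathbf 1^\top d''\big)\ \ge\ \tau\phi(d'),$$
with equality if $d''=0$ and $d'''=0$. By positive homogeneity, the point of $\mathcal X$ over $z^*$ is B-stationary if and only if $\phi\ge0$. ∎

**Lemma 7.1.** *Let $x^k\in\mathcal X$ and $\Delta_k=f(x^k)-f(x^{k+1})$.*

*(i) If (4.7) holds at $k$, then there is $\check x\in\mathcal X$ with*
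$$\|\check x-x^k\|\le\sqrt{\Delta_k/C},\qquad|f(\check x)-f(x^{k+1})|\le\Delta_k,\qquad\operatorname{dist}(-\nabla f(\check x),\hat N_{\mathcal X}(\check x))\le4\sqrt{C\Delta_k}.$$

*(ii) Let $f(x^k)$ converge, and let $x^*$ be an accumulation point. Suppose that (4.7) and (4.8) hold for all large $k$ with $x^k$ in a fixed neighborhood of $x^*$. Then $x^*$ is B-stationary. If $f$ and $H$ are real analytic, then $x^k\to x^*$.*

*Proof.* (i) Let $\check x$ minimize $f+2C\|\cdot-x^k\|^2$ over $\mathcal X$. Then
$$f(x^{k+1})-C\|\check x-x^k\|^2\le f(\check x)\le f(x^k)-2C\|\check x-x^k\|^2,$$
which gives the first two bounds. The third follows from $-\nabla f(\check x)-4C(\check x-x^k)\in\hat N_{\mathcal X}(\check x)$.

(ii) Passing to the limit in (4.7) gives $f(x^*)\le f(x)+C\|x-x^*\|^2$ on $\mathcal X$. So $x^*$ is B-stationary.

In the analytic case, $f$ plus the indicator function of $\mathcal X$ is subanalytic and continuous on its closed domain. By the Łojasiewicz inequality for such functions [5, Theorem 3.1], there are $c>0$ and $\theta\in[1/2,1)$ with
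$$|f(x)-f(x^*)|^\theta\le c\operatorname{dist}(-\nabla f(x),\hat N_{\mathcal X}(x))$$
for $x\in\mathcal X$ near $x^*$. Put $a_k=f(x^k)-f(x^*)$, so that $a_k\to0$ and $\Delta_k\to0$. For large $k$ with $x^k$ near $x^*$, part (i) gives
$$\max\{|a_k|,|a_{k+1}|\}^\theta\le|f(\check x)-f(x^*)|^\theta+(2\Delta_k)^\theta\le c'\sqrt{\Delta_k}.$$
Let $\psi(a)=\operatorname{sign}(a)|a|^{1-\theta}$. Integrating $\psi'$ over $[a_{k+1},a_k]$ yields $\psi(a_k)-\psi(a_{k+1})\ge(1-\theta)\sqrt{\Delta_k}/c'$. By (4.8),
$$\|x^{k+1}-x^k\|\le c''\big(\psi(a_k)-\psi(a_{k+1})\big).$$
The right side telescopes, and $\psi(a_k)\to0$. Start from a sufficiently late iterate that is sufficiently close to $x^*$. By induction, the sequence stays in the neighborhood and has finite length. It therefore converges to $x^*$. ∎
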